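\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bini}{\boldsymbol{\varsigma}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bG}{\boldsymbol{G}}
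\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dfc}{def}

\title{Robust Sequential Dynamics in\\ Orthogonally Invariant Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotics of the systematic scan on Ising spin glasses with orthogonally invariant couplings, for any fixed number of passes and at every temperature, zero included. The limit is shared by all approximate runs of the algorithm. With probability exponentially close to one, an adversary who knows the couplings and all random seeds, overrules a small fraction of the updates and perturbs the local fields slightly in mean square can barely move the empirical law of the spin-field histories. The limit is the unique solution of a system of Volterra equations involving the free cumulants of the spectrum. Dandi, Gamarnik, Pernice and Zdeborov\'a obtained such a description for Gaussian couplings and an error-free algorithm that updates blocks of $\delta N$ spins, letting $N\to\infty$ and then $\delta\to0$. Our theorem needs none of these three restrictions. We also show that their block approximation has error $O(\delta)$.
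\end{abstract}

\tableofcontents

\section{Introduction}
We study single-spin dynamics of mean-field spin glasses on the time scale where each spin is updated a bounded number of times. The \emph{energy} of $\bsig\in\{\pm1\}^N$ is
\[
H(\bsig)=\tfrac12\,\bsig^\top J\bsig,\qquad J=O^\top\Lambda O,
\]
where $O$ is a Haar orthogonal matrix and $\Lambda$ is diagonal. A GOE spectrum gives the Sherrington--Kirkpatrick (SK) model \cite{SK75}. Other spectra give the random orthogonal model \cite{MPR94} and the Hopfield model with Gaussian patterns. The dynamics is the \emph{systematic scan}: from a random start, one makes $T$ passes through the sites in a fixed order and resets each spin according to its local field. At zero temperature the spin takes the sign of the field. This is the sequential algorithm simulated by Parisi \cite{Par03}.

Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ25} found equations for this algorithm in the SK model. Their theorem concerns a modification in which blocks of $\delta N$ spins are updated at once, with $N\to\infty$ before $\delta\to0$. They conjectured that the scan itself has the same limit. We strengthen their theorem in three directions.
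\begin{enumerate}
\item \emph{Errors.} The limit holds simultaneously for all runs that follow the scan approximately, outside an event of exponentially small probability. The errors may depend on $J$ and on future randomness.
\item \emph{Couplings.} The matrix may have any bounded, non-degenerate spectrum. All update rules of \cite{DGPZ25} are allowed, including the discontinuous zero-temperature rule.
\item \emph{Blocks.} No blocks are needed, and every block length $o(N)$ gives the same limit. Blocks of length $\delta N$ cause an error $O(\delta)$.
\end{enumerate}
The conjecture of \cite{DGPZ25} is the special case of GOE couplings and no errors.

\subsection{Prior work in physics and probability}
Dynamical mean-field equations for spin glasses go back to \cite{SZ82,CK93}. They were proved for Langevin dynamics with Gaussian disorder in \cite{BAG97,BADG06}, and Grunwald \cite{Gru96} obtained path-space large deviations for Glauber dynamics. A cavity proof for a bounded number of parallel Lipschitz updates, with independent matrix entries, is given in \cite{DGPZ26}.

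For orthogonally invariant couplings, the formulas \eqref{eq:kernels} below, which express noise and memory through free cumulants, are not ours. Opper, \c{C}akmak and Winther \cite{OCW16} derived them non-rigorously for parallel updates, and Fan \cite{Fan22} proved the corresponding state evolution for Approximate Message Passing (AMP). Two recent papers are closest to this one. Fan, Misiakiewicz, Wang and Wen \cite{FMWW26} prove the mean-field limit for diffusions whose drift has three bounded derivatives. Following \cite{CCM21}, they discretize time and pass to the limit by a contraction argument. Kabashima \cite{Kab26} derives, non-rigorously, equations of the same form for Metropolis updates at randomly chosen sites. He freezes the fields on a time grid and lets $N\to\infty$ before refining it. We know of no earlier limit theorem for discontinuous single-spin updates with a general spectrum, and of none for the scan that is uniform over approximate runs.

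\subsection{Prior work in theoretical computer science}
Rapid mixing results for the SK model, such as \cite{EKZ22}, concern high temperature and longer times. Robustness has been studied for AMP. Ivkov and Schramm \cite{IS24} recover the output of a bounded number of Lipschitz or polynomial iterations from a corrupted matrix, by producing a run close to the clean one. We make no such claim for the $NT$ discontinuous steps of the scan. What we show to be stable is the empirical law. In particular, no heuristic that departs from the scan in a small fraction of its decisions can gain appreciable energy, whatever its computational power.

\subsection{The proof technique}
If two runs differ in $\eps N$ spins, their fields differ by about $\sqrt\eps$, which can change a fraction $\sqrt\eps$ of the next updates. The inequality $\eps'\lesssim\sqrt\eps$ does not keep $\eps$ near zero, so we never compare two runs. The proof has three steps.

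First, every approximate run is an exact run of the block algorithm of \cite{DGPZ25} in which a small set $D$ of outcomes is reversed. There are only $e^{O(\eps\log(1/\eps))N}$ sets of size at most $\eps N$. A union bound therefore suffices, provided that deviations for a fixed $D$ are exponentially unlikely at a rate independent of $\delta$.

Second, for fixed $D$ we use the conditioning method of \cite{Bol14,BM11}, in its form for Haar matrices \cite{RSF19,Tak20}. The usual induction inverts Gram matrices of size $T/\delta$ and is not uniform in $\delta$. We invert only $T\times T$ Gram matrices. Because spins are discrete, the span of the visited configurations stays at a positive angle from the Gaussian directions. This gives an exact, well-conditioned splitting of each field into a Gaussian part and a function of the site's own past. A resolvent identity then identifies the memory kernel. That identity is a form of the principle behind orthogonal AMP \cite{MP17}, that trace-free functions of $J$ send divergence-free vectors to Gaussian ones; see also Liu and Ma \cite{LM24}.

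Third, the resulting kernels nearly solve the limiting equations. These equations are Lipschitz stable, since Gaussian averaging smooths the update rule.

\subsection{Notational conventions}
Vectors in $\R^N$ and arrays with $N$ rows are in boldface, and low-dimensional quantities computed from a run carry a hat or a bar. We normalize $\ip{\bx,\by}=\frac1N\sum_i\bx_i\by_i$ and $\norm{\bx}^2=\ip{\bx,\bx}$. Distances and orthonormality in $\R^N$ refer to this norm. For arrays, $\norm{\bh}^2=\frac1N\sum_{t,i}(\bh_i^t)^2$. The Euclidean norm in low dimension is $|\cdot|$, and $\sigma^{(t)}=(\sigma^0,\dots,\sigma^t)$.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $T$, the update rule, and the spectral data $\mu,L$ defined below, unless a subscript indicates more. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-aN}$ for large $N$. Here $a>0$ may depend on every parameter other than $N$.

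\subsection{Paper organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:delta} analyzes block dynamics with errors, Section~\ref{sec:limit} studies the limiting equations, and Section~\ref{sec:proof} completes the proofs. One non-degeneracy estimate is proved in the appendix.

\section{Main result}\label{sec:main}
Fix $T\ge1$. The matrices $\Lambda=\Lambda_N$ are deterministic, $\norm{\Lambda}_{\rm op}\le L$, and their empirical spectral laws converge weakly to a law $\mu$ that has mean zero and is not a point mass. We write $\mu_n$ for the moments of $\mu$ and $\kappa_n$ for its free cumulants.

A \emph{word} is an element $\omega=(\omega_0,\dots,\omega_{t-1})\in\{\pm1\}^t$ with $1\le t\le T$. An \emph{update rule} assigns to each word a Borel map $c_\omega:[0,1]\times\R\to\{\pm1\}$ such that
\begin{itemize}
\item[(U1)] $0<\Pr[c_\omega(U,Z)=1]<1$ for independent $U\sim\mathrm{Unif}[0,1]$ and $Z\sim N(0,1)$;
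\item[(U2)] the boundary of $c_\omega^{-1}(1)$ has Lebesgue measure zero.
\end{itemize}
The rules of \cite{DGPZ25} are those that do not depend on $\omega$. They include heat-bath updates and the sign rule. Dependence on $\omega$ adds Metropolis updates and temperatures that change between passes. The \emph{seeds} are independent uniform variables $\bini_i\in\{\pm1\}$ and $U_i^t\in[0,1]$, independent of $J$.

A \emph{spin array} is a family of signs $\bsig=(\bsig_i^t)_{i\in[N],\,0\le t\le T}$. In pass $t$, site $i$ sees the configuration and the field
\[
\bsig^{t,i}=(\bsig_1^t,\dots,\bsig_{i-1}^t,\bsig_i^{t-1},\dots,\bsig_N^{t-1}),\qquad \bh[\bsig]_i^t=(J\bsig^{t,i})_i .
\]
\begin{defn}
A spin array $\bsig$ and a real array $\bh$ form an \emph{$\eta$-trajectory} if $\norm{\bh-\bh[\bsig]}\le\eta$ and the relations
\begin{equation}\label{eq:rule}
\bsig_i^0=\bini_i,\qquad \bsig_i^t=c_{\bsig_i^{(t-1)}}(U_i^t,\bh_i^t)\quad(1\le t\le T)
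\end{equation}
fail for at most $\eta N$ pairs $(t,i)$. Its empirical measure is $\hat\nu=\frac1N\sum_i\delta_{(i/N,\bsig_i,\bh_i)}$.
\end{defn}
The systematic scan is the unique $0$-trajectory. For a partition $\cP$ of $[N]$ into intervals, let $\bh^\cP[\bsig]_i^t=(J\bsig^{t,i_0})_i$, where $i_0$ is the first site of the interval containing $i$. The \emph{block scan} is the solution of \eqref{eq:rule} with $\bh=\bh^\cP[\bsig]$. For $\delta=1/m$ with an integer $m\ge2$, the \emph{$\delta$-block scan} uses the intervals $B(j)=\{i:(j-1)\delta<i/N\le j\delta\}$, $j\in[m]$. We write $j(i)$ for the block of $i$.

We now describe the limit. Given a covariance $S\in\R^{T\times T}$ and a \emph{drift} $a$, that is, a real function on words, draw independent $\sigma^0\sim\mathrm{Unif}\{\pm1\}$, $U^t\sim\mathrm{Unif}[0,1]$ and $G\sim N(0,S)$. The \emph{Effective Process} is
\begin{equation}\label{eq:site}
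h^t=G^t+a(\sigma^{(t-1)}),\qquad \sigma^t=c_{\sigma^{(t-1)}}(U^t,h^t),\qquad t=1,\dots,T.
\end{equation}
Write $\E_{S,a}$ for its expectation. For $S\succ0$ set
\[
\cC_{s,t}(S,a)=\E_{S,a}[\sigma^s\sigma^t],\qquad \cA_{s,t}(S,a)=\E_{S,a}[(S^{-1}G)_s\,\sigma^t].
\]

The site at position $x\in[0,1)$ is updated at the times $t-1+x$. Before time $\tau$ it has received $n(\tau,x)=\#\{t\in[T]:t-1+x<\tau\}$ updates. The unknowns are two Borel kernels on $[0,T)^2$. The \emph{correlation} $C$ is symmetric with $|C|\le1$. The \emph{response} $\chi$ is bounded and \emph{causal}, meaning $\chi(\tau,\tau')=0$ for $\tau'\ge\tau$. With products denoting composition of integral operators, let
\begin{equation}\label{eq:kernels}
F=\sum_{p\ge1}\kappa_{p+1}\chi^p,\qquad \Sigma=\sum_{p,q\ge0}\kappa_{p+q+2}\,\chi^pC(\chi^\top)^q .
\end{equation}
These series converge by Lemma~\ref{lem:volterra}. The site at $x$ has covariance and drift
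\begin{equation}\label{eq:local}
\Sigma_x=\big(\Sigma(s-1+x,t-1+x)\big)_{s,t\in[T]},\qquad a_x(\omega)=\int_0^{t-1+x}F(t-1+x,\tau)\,\omega_{n(\tau,x)}\,d\tau,
\end{equation}
for $\omega\in\{\pm1\}^t$. Call $(C,\chi)$ \emph{admissible} if $\inf_x\lambda_{\min}(\Sigma_x)>0$. The system is closed by
\begin{equation}\label{eq:dmft}
C(\tau,\tau')=\int_0^1\cC_{n(\tau,x),n(\tau',x)}(\Sigma_x,a_x)\,dx,\qquad \chi(\tau,s-1+x)=\cA_{s,n(\tau,x)}(\Sigma_x,a_x).
\end{equation}
Given a solution, let $\nu_x$ be the law of $(\sigma,h)$ under $\E_{\Sigma_x,a_x}$, and let $\nu=\int_0^1\delta_x\otimes\nu_x\,dx$.

For the semicircle law, $F=\chi$ and $\Sigma=C$. The coefficient of $\omega_s$ in $a_x(\omega)$ is then $\int_0^x\cA_{s+1,t}+\int_x^1\cA_{s,t-1}$, with $\cA_{0,\cdot}=0$. We recover equations (12)--(17) of \cite{DGPZ25} with $A_{s,t}=\cA_{s+1,t}$, a choice for which the bracket in their recursion (16) vanishes. For the centered Hopfield matrix at load $\kappa$, we have $\kappa_p=\kappa$ for all $p\ge2$. This gives $F=\kappa\chi(1-\chi)^{-1}$ and $\Sigma=\kappa(1-\chi)^{-1}C(1-\chi^\top)^{-1}$.

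\subsection{Main Theorem}
Let $W_2$ denote the quadratic Wasserstein distance.
\begin{thm}\label{thm:main}
The system \eqref{eq:kernels}--\eqref{eq:dmft} has a unique admissible solution. For every $\eps_0>0$ there is $\eta>0$, depending only on $\eps_0,T,\mu,L$ and the update rule, such that with overwhelming probability
\[
W_2(\hat\nu,\nu)\le\eps_0\qquad\text{for every $\eta$-trajectory.}
\]
\end{thm}
\begin{cor}\label{cor:scan}
Consider the systematic scan, or a block scan whose intervals have length $o(N)$, with or without the diagonal term of $J$ in the fields. For each $\eps_0>0$, we have $W_2(\hat\nu,\nu)\le\eps_0$ w.o.p.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:freeze} below, for each $\eta>0$ the run is w.o.p.\ an $\eta$-trajectory.
\end{proof}
The second theorem puts a rate on the block averages considered in \cite[Theorem 1]{DGPZ25}. A function is \emph{pseudo-Lipschitz} if its local Lipschitz constant grows at most polynomially.
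\begin{thm}\label{thm:rate}
Let $\varphi:\{\pm1\}^{T+1}\times\R^T\to\R$ be pseudo-Lipschitz in its second argument. There is a constant $B_\varphi$ such that for all $\delta=1/m$, $j\in[m]$ and $x\in[(j-1)\delta,j\delta)$, the $\delta$-block scan satisfies
\[
\lim_{N\to\infty}\Pr\bigg[\,\Big|\frac1{\delta N}\sum_{i\in B(j)}\varphi(\bsig_i,\bh_i)-\int\varphi\,d\nu_x\Big|>B_\varphi\delta\bigg]=0 .
\]
\end{thm}
Suppose that $\Lambda$ is random, independent of $O$ and the seeds, and almost surely satisfies our hypotheses for large $N$. Conditioning on $\Lambda$ shows that all conclusions hold with probability tending to one. This covers the GOE and Wishart ensembles. If the diagonal is omitted from the fields, the assumption that $\mu$ is centered costs nothing, since $\Lambda$ can be shifted.

We note the limits of these results. The number of passes is fixed, random site selection is not covered, and the dependence of $\eta$ on $\eps_0$ is not explicit. Theorem~\ref{thm:main} controls test functions of at most quadratic growth. This cannot be improved for $\eta$-trajectories, which may contain a field of size $\eta\sqrt N$.

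\subsection{Energy achieved by the dynamics}
\begin{cor}
For every $\eps_0>0$ there is $\eta>0$ such that w.o.p.\ every $\eta$-trajectory satisfies
\[
\Big|\frac1NH(\bsig^T)-\int\sum_{t=1}^T(\sigma^t-\sigma^{t-1})h^t\,d\nu\Big|\le\eps_0 .
\]
\end{cor}
\begin{proof}
For every spin array,
\[
H(\bsig^T)-H(\bsig^0)=\sum_{t,i}\Big[(\bsig_i^t-\bsig_i^{t-1})\,\bh[\bsig]_i^t+\tfrac12J_{ii}(\bsig_i^t-\bsig_i^{t-1})^2\Big].
\]
Replacing $\bsig^0$ by $\bini$ on the left and $\bh[\bsig]$ by $\bh$ on the right costs $O(\sqrt\eta N)$. By Lemma~\ref{lem:freeze}(b), $H(\bini)$ and the diagonal terms are $O(\eta N)$ w.o.p. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Organization of the proof}
Proposition~\ref{prop:anti} reduces $\eta$-trajectories to block scans with few reversed outcomes. Propositions~\ref{prop:memory} and~\ref{prop:close} show that each such run is close to an Effective Process. Proposition~\ref{prop:approx} shows that its parameters nearly solve \eqref{eq:dmft}. Proposition~\ref{prop:stable} then gives existence, uniqueness and convergence together.

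\section{Preliminaries}\label{sec:prelim}
We use two standard estimates. If $u$ is uniform on the Euclidean unit sphere of $\R^n$ and $\Pi$ is a projection of rank $k$, then
\begin{equation}\label{eq:ball}
\Pr[\,|\Pi u|\le\rho\,]\le(e\rho^2n/k)^{k/2}
\end{equation}
by \cite[Lemma 2.2]{DG03}. The same bound holds for $u\sim N(0,I/n)$ by Chernoff's inequality. Next, let $f$ be $\ell$-Lipschitz on $SO(N)$ for the Frobenius norm. Under Haar measure,
\begin{equation}\label{eq:haar}
\Pr[f\ge\E f+u]\le e^{-(N-2)u^2/(24\ell^2)}
\end{equation}
by \cite[Theorem 5.17]{Mec19}. Changing the sign of a row of $O$ does not change $J$, so \eqref{eq:haar} applies to functions of $J$.

\begin{lem}[Effective Process]\label{lem:site}
Let $S\succ0$.
\begin{enumerate}
\item[(a)] If $(Y,G)$ is centered Gaussian and independent of $(\sigma^0,U)$, then $\E[Y\sigma^t]=\sum_s\Cov(Y,G^s)\cA_{s,t}$.
\item[(b)] We have $|\cA_{s,t}|\le\lambda_{\min}(S)^{-1/2}$, and $\cA_{s,t}=0$ for $s>t$. For $s\le t$, both $\cC_{s,t}$ and $\cA_{s,t}$ depend only on the leading $t\times t$ block $S^{(t)}$ and on the values of $a$ on words of length at most $t$.
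\item[(c)] On each set $\{\lambda I\preceq S\preceq\lambda^{-1}I,\ |a|_\infty\le\lambda^{-1}\}$ they are Lipschitz in these arguments. On the same set, $\E_{S,a}\varphi(\sigma,h)$ is Lipschitz for each measurable $\varphi$ of polynomial growth, and every value of $\sigma$ has probability bounded below.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $\E[Y\mid G]=\sum_s\Cov(Y,G^s)(S^{-1}G)_s$. The variable $Y=(S^{-1}G)_s$ has variance $(S^{-1})_{ss}$, and $\Cov(Y,G^r)=1\{r=s\}$. Its conditional mean given $G^1,\dots,G^t$ is therefore $0$ if $s>t$, and otherwise is the $s$-th entry of $(S^{(t)})^{-1}(G^1,\dots,G^t)$. This gives (b).

For (c), let $\phi_S$ be the $N(0,S)$ density. On the event $\sigma=\omega$, the vector $h$ has density
\[
\tfrac12\,\phi_S\Big(\big(h^t-a(\omega^{(t-1)})\big)_{t\in[T]}\Big)\prod_{t=1}^T\Pr\big[c_{\omega^{(t-1)}}(U,h^t)=\omega_t\big].
\]
Only the Gaussian factor depends on $(S,a)$. Hence all the expectations above are smooth in $(S,a)$, and Lipschitz on compact convex sets. The same applies with $T$ replaced by $t$. The density has positive integral by (U1).
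\end{proof}

The $R$-transform $\sR(z)=\sum_{p\ge1}\kappa_{p+1}z^p$ is analytic near $0$ and satisfies $\int(1/z+\sR(z)-\lambda)^{-1}d\mu(\lambda)=z$; see \cite{NS06}. Define
\[
\sfp(z,\lambda)=\frac1{1-z(\lambda-\sR(z))},\qquad \sfq(z,\lambda)=(\lambda-\sR(z))\,\sfp(z,\lambda),\qquad \varrho(z,z')=\sum_{p,q\ge0}\kappa_{p+q+2}z^pz'^q .
\]
\begin{lem}[Generating functions]\label{lem:gen}
There is $z_0>0$ such that $\kappa_p=O(z_0^{-p})$ and the coefficients of $z^p\lambda^n$ in $\sfp$ and $\sfq$ are $O(z_0^{-p}(4L)^{-n})$. Moreover,
\[
\int\sfq(z,\lambda)\,d\mu=0,\qquad \int\sfq(z,\lambda)\sfq(z',\lambda)\,d\mu=\varrho(z,z')\int\sfp(z,\lambda)\sfp(z',\lambda)\,d\mu .
\]
\end{lem}
\begin{proof}
For small $z_0$ the functions are analytic near $\{|z|\le z_0,\ |\lambda|\le4L\}$, so Cauchy's estimates apply. The equation for $\sR$ says that $\int\sfp\,d\mu=1$. Since $\sfp=1+z\sfq$, the first identity follows. With primes denoting evaluation at $z'$, we have $\sfq\sfp'-\sfq'\sfp=(\sR'-\sR)\sfp\sfp'$. The left side integrates to $(z'-z)\int\sfq\sfq'\,d\mu$, and $\sR'-\sR=(z'-z)\varrho$.
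\end{proof}

For two pairs of kernels define
\[
d_\tau=\sup_{\tau_1,\tau_2\le\tau}|C-C'|(\tau_1,\tau_2)+\sup_{\tau_1\le\tau}\int_0^T|\chi-\chi'|(\tau_1,u)\,du,\qquad d=\sup_{\tau<T}d_\tau .
\]
\begin{lem}[Volterra bounds]\label{lem:volterra}
If $\chi$ is causal and $|\chi|\le b$, then
\begin{equation}\label{eq:volterra}
\int|\chi^p(\tau,u)|\,du\le\frac{(bT)^p}{p!},\qquad|\chi^{p+1}|\le b\,\frac{(bT)^p}{p!}.
\end{equation}
The series \eqref{eq:kernels} converge and are $O_b(1)$. For two such pairs and $\tau_1,\tau_2\le\tau$,
\[
|\Sigma-\Sigma'|(\tau_1,\tau_2)+\int|F-F'|(\tau_1,u)\,du\lesssim_b d_\tau .
\]
\end{lem}
\begin{proof}
The bounds \eqref{eq:volterra} come from the volume of a simplex, and the factorials dominate the growth of $\kappa_p$. For the last claim write $\chi^p-\chi'^p=\sum_{r<p}\chi^r(\chi-\chi')\chi'^{\,p-1-r}$. By causality only rows with index at most $\tau$ enter. Each such row of $\chi^p-\chi'^p$ thus has $L^1$ norm at most $d_\tau(2bT)^{p-1}/(p-1)!$. Summing the series finishes the proof.
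\end{proof}
Let $K=mT$, and call $[k\delta,(k+1)\delta)$ the $k$-th \emph{cell}, for $0\le k<K$. We identify $K\times K$ matrices $C,\chi$ with the step kernels equal to $C_{kl}$ and $\chi_{kl}/\delta$ on the product of cells $k$ and $l$. This identification respects the products in \eqref{eq:kernels}. So Lemma~\ref{lem:volterra} applies to strictly lower triangular matrices with entries at most $b\delta$ in absolute value, uniformly in $\delta$.

\begin{lem}[Uniform Chernoff bound]\label{lem:chernoff}
Let $X,X_1,X_2,\dots$ be i.i.d., let $\Theta$ be a compact metric space independent of $N$, and let $f_\theta(j,X)$ be jointly Borel. Put $\hat f_\theta=\frac1N\sum_if_\theta(j(i),X_i)$.
\begin{enumerate}
\item[(a)] Let $\vartheta>0$. Suppose that for each $\theta$ and $j$ we have $\limsup_{\theta'\to\theta}f_{\theta'}\le f_\theta$ a.s., and that $\exp(\vartheta\sup_{\theta'\in V}f_{\theta'})$ is integrable for some neighborhood $V$ of $\theta$. Then
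\[
\limsup_N\tfrac1N\log\Pr\big[\sup_\theta\hat f_\theta\ge u\big]\le-\vartheta u+\sup_{\theta,j}\log\E e^{\vartheta f_\theta(j,X)} .
\]
\item[(b)] Suppose that $f$ is a.s.\ continuous at each $\theta$ and that $|f_\theta(j,X)|\le B(1+|W_{\theta,j}\,g|^2)$. Here $g\sim N(0,I_K)$ is a component of $X$, and the matrix $W_{\theta,j}$ is continuous in $\theta$ with Frobenius norm at most $B$. Then for $0<\zeta\le1$ and large $N$,
\[
\Pr\Big[\sup_\theta\Big|\hat f_\theta-\delta\sum_j\E f_\theta(j,X)\Big|\ge\zeta\Big]\le e^{-\zeta^2N/B'},
\]
where $B'$ depends only on $B$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Fix $\iota>0$. By dominated convergence, each $\theta$ has a neighborhood $V$ with $\E\exp(\vartheta\sup_Vf)\le e^\iota\,\E e^{\vartheta f_\theta}$ for all $j$. Take a finite subcover, apply Markov's inequality on each piece, and let $\iota\to0$.

(b) We have $\E e^{u|Wg|^2}\le(1-2uB^2)^{-1/2}$ for $0\le 2uB^2<1$, in every dimension. Hence $\log\E e^{\pm\vartheta(f-\E f)}\le B''\vartheta^2$ for $0<\vartheta\le1/B''$, with $B''$ depending only on $B$. Near $\theta$ we have $|W_{\theta',j}g|^2\le2|W_{\theta,j}g|^2+\iota|g|^2$ with $\iota$ as small as we like. This gives the integrability required in (a), after enlarging $B''$, and the continuity of $\E f_\theta$. Apply (a) to $\pm(f-\E f)$ with $u=\zeta/2$ and $\vartheta=\zeta/(4B'')$, and use $|B(j)|=\delta N+O(1)$.
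\end{proof}

\section{Dynamics at a fixed $\delta>0$}\label{sec:delta}
Fix $\delta=1/m$ and $K=mT$. Throughout, $N$ is large in terms of all other parameters. Block $j$ is updated in pass $t$ at step $k(t,j)=(t-1)m+j-1$, and before step $k$ it has received $n(k,j)=\#\{t:k(t,j)<k\}$ updates. Here $n$ is understood in this discrete sense whenever its arguments are a step and a block. A spin array determines, for $0\le k<K$,
\[
(\bs_k)_i=\bsig_i^{n(k,j(i))},\qquad\by_k=J\bs_k,\qquad\cS_k=\spn(\bs_0,\dots,\bs_k),\qquad\cS=\cS_{K-1}.
\]
For a sequence $\bx=(\bx_k)$ of vectors, let $\bx^\circ$ be the array $(\bx^\circ)_i^t=(\bx_{k(t,j(i))})_i$. Thus $\by^\circ$ is the array of $\delta$-block fields.

\subsection{Bounds valid for all spin arrays}
\begin{lem}\label{lem:freeze}
(a) Let $\cP$ be a partition into intervals of length at most $\delta'N$. With probability at least $1-e^{-N}$, every spin array satisfies $\norm{\bh^\cP[\bsig]-\bh[\bsig]}\lesssim\sqrt{\delta'}$.

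(b) For each $\eta>0$, w.o.p.\ $\frac1N\sum_iJ_{ii}^2\le\eta^2$ and $|\ip{\bini,J\bini}|\le\eta$.
\end{lem}
\begin{proof}
For a fixed matrix $A$, the function $\frac1N\Tr(JA)$ of $O$ is $2L\norm{A}_F/N$-Lipschitz. Its mean is $\Tr\Lambda\cdot\Tr A/N^2$.

(a) In pass $t$, the difference of the fields at $i$ is $\sum_{i_0\le l<i}J_{il}\Delta_l$, where $\Delta=\bsig^t-\bsig^{t-1}\in\{0,\pm2\}^N$. Its inner product with a unit vector $\bw$ equals $\frac1N\Tr(JA)$, where $A$ has zero diagonal and $\norm{A}_F^2\le4\delta'N^2$. By \eqref{eq:haar}, it exceeds a large constant multiple of $\sqrt{\delta'}$ with probability at most $(15e)^{-N}$. Take a union bound over the $3^N$ values of $\Delta$ and a $\frac12$-net of the sphere of size $5^N$.

(b) Use $A=\mathrm{diag}(\bw)$ with the same net, and then $A=\bini\bini^\top$. The means vanish in the limit because $\Tr\Lambda/N\to0$.
\end{proof}
For $\ell\in[m]$, group the blocks into consecutive groups of $\ell$, the last possibly shorter. Let $k'$ be the step at which the group updated at step $k$ was entered in the current pass. Apply Lemma~\ref{lem:freeze}(a) to these $m$ partitions. Then w.o.p., for all arrays and all $\ell$,
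\begin{equation}\label{eq:freeze}
\norm{\by^\circ-\bh[\bsig]}\lesssim\sqrt\delta,\qquad\norm{(\by_k-\by_{k'})^\circ}\lesssim\sqrt{\ell\delta},\qquad\norm{\by^\circ}\lesssim1 .
\end{equation}
The last bound is the case $\ell=m$ together with $\norm{J\bsig^{t-1}}\le L$.

\begin{lem}\label{lem:trans}
There is $\alpha>0$, independent of $\delta$, such that w.o.p.\ every spin array satisfies
\begin{equation}\label{eq:trans}
\dist(J\bz,\cS)\ge\alpha\norm{\bz}\qquad\text{for all }\bz\in\cS .
\end{equation}
\end{lem}
\begin{proof}
Since $\mu$ is not a point mass, there are $p,\gamma>0$ and two intervals at distance $2\gamma$ that each contain at least $pN$ eigenvalues. Let $\Pi_1,\Pi_2$ be the corresponding spectral projections of $J$. Fix an array and a unit vector $\bz\in\cS$. Write $J\bz=\ip{\bz,J\bz}\bz+\beta\bu$, where $\beta\ge0$ and $\bu\perp\bz$ is a unit vector.

One of the two intervals is at distance at least $\gamma$ from $\ip{\bz,J\bz}$, so $\beta\ge\gamma\min_r\norm{\Pi_r\bz}$. For small $\alpha$, \eqref{eq:ball} gives $\Pr[\beta\le\sqrt\alpha]\le2(e\alpha/(\gamma^2p))^{pN/2}$. Given $\beta$, the vector $\bu$ is uniform on the sphere of $\bz^\perp$. Since $\dim\cS\le K\le N/2$, we also get $\Pr[\dist(\bu,\cS)\le2\sqrt\alpha]\le(8e\alpha)^{N/4}$.

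For small $\alpha$ it follows that $\dist(J\bz,\cS)>2\alpha$ with probability at least $1-4^{-N(T+1)}$. Take a union bound over the $2^{N(T+1)}$ arrays and over an $\alpha/L$-net of the unit sphere of $\cS$. The size of this net is bounded independently of $N$.
\end{proof}

\subsection{Conditioning and the splitting of the fields}
A \emph{scheme} is a procedure that produces a spin array in such a way that $\bs_k$ is a measurable function of the seeds and of $\by_0,\dots,\by_{k-1}$. A constant array is an example.
\begin{prop}\label{prop:cond}
For every scheme, an extension of the probability space carries $N\times K$ matrices $\Gamma,\Xi$ with columns $\bgam_k,\bxi_k$, random index sets $I,I'$, and an orthonormal family $\{\be_k\}_{k\in I}\cup\{\bff_k\}_{k\in I'}$, with the following properties.
\begin{enumerate}
\item[(a)] The entries of $\Gamma$ and $\Xi$ are i.i.d.\ $N(0,1)$ and independent of the seeds.
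\item[(b)] The span of the family contains $\cS$, and $\by_k\in\cS_k+\spn\{\bgam_l:l\in I'\}$.
\item[(c)] For every $\zeta>0$, outside an event of probability $O_K(e^{-\zeta^2N/8})$,
\begin{equation}\label{eq:frame}
\sum_{k\in I}\norm{O\be_k-\bxi_k}^2+\sum_{k\in I'}\norm{\bff_k-\bgam_k}^2\le\zeta^2 .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
Condition on the seeds. We maintain a subspace $V$, initially $\{0\}$, on which $O$ has been revealed. Step $k$ has two parts.
\begin{itemize}
\item If $\bs_k\notin V$, put $k\in I$ and let $\be_k$ be the normalized component of $\bs_k$ orthogonal to $V$. Reveal $O\be_k$ and add $\be_k$ to $V$.
\item Now $\Lambda O\bs_k$ is known. If it is not in $OV$, put $k\in I'$ and let $\tilde\bff$ be its normalized component orthogonal to $OV$. Reveal $\bff_k=O^\top\tilde\bff$ and add it to $V$.
\end{itemize}
After this step $\by_k$ is known and lies in $V$. Each query is determined by earlier information. By induction, the conditional law of $O$ is therefore invariant under right multiplication by orthogonal maps fixing $V$ pointwise. Hence each $O\be_k$ is conditionally uniform on the unit sphere of $(OV)^\perp$, and each $\bff_k$ on that of $V^\perp$, where $V$ is the subspace just before the query.

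For $k\in I'$, set $\bgam_k=(\mathsf r/\sqrt N)\bff_k+\bz$. Here $\mathsf r$ is a fresh chi variable with $N-\dim V$ degrees of freedom, and $\bz$ is a fresh standard Gaussian vector of $V$. For $k\notin I'$, let $\bgam_k$ be a fresh Gaussian vector. Define $\bxi_k$ in the same way from $O\be_k$ and $OV$. Each of these vectors is standard Gaussian given the past, which proves (a).

We have $\be_k\in\spn(\bs_k)+V$ and $\bff_k\in\spn(\bgam_k)+V$, so (b) follows by induction. Finally, $N\norm{\bff_k-\bgam_k}^2$ is the sum of $(\mathsf r-\sqrt N)^2$ and a chi-square variable with at most $2K$ degrees of freedom. Gaussian concentration of $\mathsf r$ shows that $\exp(\frac N8\norm{\bff_k-\bgam_k}^2)$ has conditional mean $O_K(1)$. The same holds for $\bxi_k$. Multiplying these $2K$ bounds and using Markov's inequality gives (c).
\end{proof}

Write $\Gamma_i\in\R^K$ for the $i$-th row of $\Gamma$.
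\begin{lem}\label{lem:gauss}
There are $L_1,\alpha>0$, depending only on $T$, such that with probability at least $1-4^{-N(T+1)}$,
\begin{align}
\frac1N\sum_i(\Gamma_i\cdot w_{j(i)})^2&\le L_1^2\max_j|w_j|^2&&\text{for all }w_1,\dots,w_m\in\R^K,\label{eq:G1}\\
\dist(\Gamma v,\cS)&\ge\alpha|v|&&\text{for all $v\in\R^K$ and all spin arrays.}\label{eq:G2}
\end{align}
\end{lem}
\begin{proof}
For \eqref{eq:G1}, apply Lemma~\ref{lem:chernoff}(a) with $\vartheta=1/4$ and $u=L_1^2$ large. For a fixed array and a fixed unit vector $v$, the Gaussian form of \eqref{eq:ball} gives $\Pr[\dist(\Gamma v,\cS)\le2\alpha]\le(8e\alpha^2)^{N/4}$. Choose $\alpha$ small and take a union bound over arrays and over an $\alpha/L_1$-net of unit vectors $v$.
\end{proof}
We take the same $\alpha$ in Lemmas~\ref{lem:trans} and~\ref{lem:gauss}. Suppose that \eqref{eq:freeze}, \eqref{eq:trans}, \eqref{eq:G1} and \eqref{eq:G2} hold. By Proposition~\ref{prop:cond}(b), we can write
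\begin{equation}\label{eq:split}
\by_k=\bG_k+\bd_k,\qquad\bG_k=\Gamma\hat v_k,\qquad\bd_k\in\cS_k,
\end{equation}
with $\hat v_k$ supported on $I'$. For $\bz=\sum_k\beta_k\bs_k$ and $v=\sum_k\beta_k\hat v_k$ we have $\dist(J\bz,\cS)=\dist(\Gamma v,\cS)$. Therefore
\begin{equation}\label{eq:twosided}
\frac\alpha{L_1}\Big\lVert\sum_k\beta_k\bs_k\Big\rVert\le\Big|\sum_k\beta_k\hat v_k\Big|\le\frac L\alpha\Big\lVert\sum_k\beta_k\bs_k\Big\rVert\qquad\text{for all }\beta\in\R^K .
\end{equation}
In particular $\norm{\bG^\circ}\lesssim1$ by \eqref{eq:G1}, and so $\norm{\bd^\circ}\lesssim1$.

For $M>0$, let $\Theta_M$ be the compact set of parameters $\theta=(v_0,\dots,v_{K-1},a_1,\dots,a_m)$. Here $v_k\in\R^K$ satisfies $\alpha/L_1\le|v_k|\le L/\alpha$, and each $a_j$ is a drift with $|a_j|_\infty\le M$. The rows $X_i=(\Gamma_i,\bini_i,U_i)$ are i.i.d.\ copies of a variable $X=(g,\varsigma,U)$. Given $j$ and $X$, run \eqref{eq:site} with $\sigma^0=\varsigma$, $G^t=g\cdot v_{k(t,j)}$ and drift $a_j$. Call the result $(\sigma(\theta),h(\theta))$, and write $(\bsig_i(\theta),\bh_i(\theta))$ when $(j,X)=(j(i),X_i)$.

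Since $\bd_k\in\cS_k$, the value $(\bd^\circ)_i^t$ depends on $i$ only through the block $j(i)$ and the word $\bsig_i^{(t-1)}$. Let $\hat a_j(\omega)$ be this value if $\omega$ occurs in $B(j)$ and the value lies in $[-M,M]$. Otherwise let $\hat a_j(\omega)=0$. Then $\hat\theta=(\hat v,\hat a)\in\Theta_M$. Call site $i$ \emph{clipped} if $|(\bd^\circ)_i^t|>M$ for some $t$. There are $O(N/M^2)$ clipped sites, and at all other sites
\begin{equation}\label{eq:exact}
(\by^\circ)_i^t=\Gamma_i\cdot\hat v_{k(t,j(i))}+\hat a_{j(i)}(\bsig_i^{(t-1)}).
\end{equation}

\subsection{Fields near a discontinuity}
Let $\cZ$ be the union of the boundaries in (U2), and let $\cZ_\rho$ be its closed $\rho$-neighborhood. A segment joining points where $c_\omega$ takes different values meets $\cZ$. Hence
\begin{equation}\label{eq:same}
(u,h)\notin\cZ_\rho\ \text{ and }\ |h-h'|\le\rho\quad\Longrightarrow\quad c_\omega(u,h)=c_\omega(u,h').
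\end{equation}
\begin{prop}\label{prop:anti}
There is a function $\varpi$, independent of $\delta$, with $\varpi(\rho)\to0$ as $\rho\to0$ and the following property. For each $\rho>0$, w.o.p., every spin array has at most $\varpi(\rho)N$ sites $i$ such that $(U_i^t,(\by^\circ)_i^t)\in\cZ_\rho$ for some $t$.
\end{prop}
\begin{proof}
Given $\iota>0$, it suffices to find $\rho$, independent of $\delta$, for which the count is w.o.p.\ at most $\iota N$. Work on the event \eqref{eq:freeze}, \eqref{eq:trans}. Fix an array and view it as a constant scheme. Choose $M$ so that at most $\iota N/2$ sites are clipped whenever \eqref{eq:G1} and \eqref{eq:G2} hold.

Let $f_\theta(j,X)$ be the indicator that $(U^t,\,g\cdot v_{k(t,j)}+a_j(\omega))\in\cZ_\rho$ for some $t$ and some $\omega\in\{\pm1\}^t$. It is upper semicontinuous in $\theta$. By \eqref{eq:exact}, the number of unclipped sites to be counted is at most $N\sup_{\Theta_M}\hat f_\theta$.

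Uniformly on $\Theta_M$, the variables $g\cdot v_k+a_j(\omega)$ are tight and have bounded densities. Since $\cZ$ is closed and null, $\sup_{\theta,j}\E f_\theta\to0$ as $\rho\to0$, uniformly in $\delta$. Choose $\vartheta$ with $\vartheta\iota/2-1>(T+1)\log4$. Then choose $\rho$ so that $e^\vartheta\,\E f_\theta\le1$ for all $\theta,j$. By Lemma~\ref{lem:chernoff}(a), $\Pr[\sup_\theta\hat f_\theta\ge\iota/2]\le4^{-N(T+1)}$. This bound and that of Lemma~\ref{lem:gauss} survive a union bound over the $2^{N(T+1)}$ arrays.
\end{proof}

\subsection{Error patterns and concentration}\label{sec:pattern}
For $D\subseteq\{0,\dots,T\}\times[N]$, the \emph{$D$-dynamics} is the $\delta$-block scan in which the right side of \eqref{eq:rule} is negated for $(t,i)\in D$. It is a scheme, and we attach to it its own matrices $\Gamma,\Xi$. Let $\eps>0$ be small and set
\[
\zeta=\eps^{1/5},\qquad M=1/\eps .
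\]
From now on, $o(1)$ denotes a quantity bounded by a deterministic function of $\eps$ that tends to $0$ as $\eps\to0$, \emph{uniformly in $\delta$ and $D$}. Fix also continuous test functions $\varphi_1,\dots,\varphi_m$ of $(\sigma,h)$ with $|\varphi_j|\le1+|h|^2$.

\begin{prop}\label{prop:typical}
For small $\eps$ and any $\delta$, w.o.p.\ the following hold for all $D$ with $|D|\le\eps N$.
\begin{enumerate}
\item[(T1)] The bounds \eqref{eq:freeze}, \eqref{eq:trans}, \eqref{eq:frame}, \eqref{eq:G1} and \eqref{eq:G2} are satisfied.
\item[(T2)] For all unit $w,w'\in\R^K$ and $0\le n\le1/\eps$,
\[
|\ip{\Gamma w,\Gamma w'}-w\cdot w'|\le\zeta,\qquad|\ip{\Xi w,\Lambda^n\Xi w'}-\mu_n\,w\cdot w'|\le\zeta L^n .
\]
\item[(T3)] For all $\theta\in\Theta_M$, all $\psi_j:\{\pm1\}^{T+1}\to[-1,1]$ and all $|w_j|\le1$, each of the functions
\[
f=\psi_j(\sigma(\theta)),\qquad f=\psi_j(\sigma(\theta))\;g\cdot w_j,\qquad f=\frac{\varphi_j(\sigma(\theta),h(\theta))}{(1+\max_{j'}|a_{j'}|_\infty)^2}
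\]
satisfies $\big|\frac1N\sum_if(j(i),X_i)-\delta\sum_j\E f(j,X)\big|\le\zeta$.
\end{enumerate}
\end{prop}
\begin{proof}
The events \eqref{eq:freeze} and \eqref{eq:trans} do not involve $D$. We claim that, for fixed $D$, each remaining statement fails with probability at most $e^{-\zeta^2N/B}$, where $B$ is independent of $\eps$ and $\delta$.

For (T1) this follows from Proposition~\ref{prop:cond}(c) and Lemma~\ref{lem:gauss}. For (T2), use Bernstein's inequality for sums of independent subexponential variables, a $\frac14$-net of the unit sphere of $\R^K$, and $\Tr\Lambda^n/N\to\mu_n$. For (T3), fix $\theta$. Each $G^t$ has a density, so almost surely none of the points $(U^t,G^t+a_j(\omega))$ lies in $\cZ$. Hence $\sigma(\cdot)$ is almost surely constant near $\theta$, and Lemma~\ref{lem:chernoff}(b) applies with parameter $(\theta,\psi,w)$.

The law of $(\Gamma,\Xi,\text{seeds})$ is the same for every $D$, so the threshold for $N$ does not depend on $D$. There are at most $(e(T+1)/\eps)^{\eps N}\le e^{\sqrt\eps N}$ patterns. For small $\eps$ we have $\zeta^2/B=\eps^{2/5}/B\ge2\sqrt\eps$, and the union bound closes.
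\end{proof}
For the rest of this section we work on this event and fix $D$ with $|D|\le\eps N$. If site $i$ is unclipped and does not appear in $D$, then \eqref{eq:exact} and induction on $t$ give $\bsig_i=\bsig_i(\hat\theta)$. Thus
\begin{equation}\label{eq:mismatch}
\tfrac1N\,\#\{i:\bsig_i\ne\bsig_i(\hat\theta)\}=o(1).
\end{equation}
Let $\hat S_j=(\hat v_{k(s,j)}\cdot\hat v_{k(t,j)})_{s,t\in[T]}$ be the covariance at block $j$. By \eqref{eq:twosided} its entries are $O(1)$. The appendix proves the following lower bound.
\begin{prop}\label{prop:nondeg}
There is $\lambda_0>0$, independent of $\delta$, $\eps$ and $D$, such that for small $\eps$ we have $\hat S_j\succeq\lambda_0I$ for all $j$.
\end{prop}

\subsection{The memory kernel}
Define $K\times K$ matrices by
\[
\hat C_{kl}=\ip{\bs_k,\bs_l},\qquad\hat\chi_{k,\,k(s,j)}=\delta\,\cA_{s,n(k,j)}(\hat S_j,\hat a_j),
\]
and let $\hat F,\hat\Sigma$ be given by \eqref{eq:kernels}. By Lemma~\ref{lem:site}(b), $\hat\chi$ is strictly lower triangular with $|\hat\chi_{kl}|\le\delta\lambda_0^{-1/2}$. These matrices act on the index $k$ of a sequence of vectors, while $J$ acts on each vector, so the two actions commute. For sequences, $o(1)$ refers to $\max_k\norm{\bx_k}$.

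Let $Q$ and $P$ be the orthogonal projections onto $\spn\{\be_k\}$ and $\spn\{\bff_k\}$. By \eqref{eq:frame} and Cauchy--Schwarz,
\begin{equation}\label{eq:fgam}
\Big\lVert\Gamma w-\sum_{l\in I'}w_l\bff_l\Big\rVert\le\zeta|w|\qquad\text{for $w$ supported on $I'$.}
\end{equation}
The same bound holds for $\Xi$ and the vectors $O\be_l$.

\begin{lem}\label{lem:three}
For small $\eps$ the following hold.
\begin{enumerate}
\item[(a)] $P\bs=\hat\chi\bG+o(1)$.
\item[(b)] $\norm{\bz}\lesssim\norm{Q\bz}$ for all $\bz\in\cS$.
\item[(c)] For all $n\ge0$ and all $\bu,\bu'$ in the range of $Q$,
\[
|\ip{\bu,J^n\bu'}-\mu_n\ip{\bu,\bu'}|\le o(1)\,(2L)^n\norm{\bu}\norm{\bu'} .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $|w|=1$. By \eqref{eq:mismatch}, \eqref{eq:G1} and Cauchy--Schwarz, replacing $\bsig_i$ by $\bsig_i(\hat\theta)$ changes $\ip{\Gamma w,\bs_k}$ by $o(1)$. Then (T3) and Lemma~\ref{lem:site}(a) give
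\[
\ip{\Gamma w,\bs_k}=\delta\sum_{j,s}(w\cdot\hat v_{k(s,j)})\,\cA_{s,n(k,j)}(\hat S_j,\hat a_j)+o(1)=w\cdot\sum_l\hat\chi_{kl}\hat v_l+o(1).
\]
By \eqref{eq:fgam}, the coefficient vector of $P\bs_k$ in the basis $(\bff_l)$ is therefore within $o(1)$ of $\sum_l\hat\chi_{kl}\hat v_l$. The latter has norm $O(1)$, and a second use of \eqref{eq:fgam} proves (a).

(b) Write $P\bz=\sum_lw_l\bff_l$. Since $\bz=Q\bz+P\bz$, the bounds \eqref{eq:G2} and \eqref{eq:fgam} give
\[
\alpha|w|\le\norm{\Gamma w-\bz}\le\zeta|w|+\norm{Q\bz}.
\]
For $\zeta\le\alpha/2$ we get $\norm{P\bz}=|w|\le2\norm{Q\bz}/\alpha$.

(c) We have $\ip{\bu,J^n\bu'}=\ip{O\bu,\Lambda^nO\bu'}$. For $n\le1/\eps$, use (T2) and the analogue of \eqref{eq:fgam} for $\Xi$. For $n>1/\eps$, use the trivial bound $2L^n\le2^{1-1/\eps}(2L)^n$.
\end{proof}

\begin{prop}\label{prop:memory}
Let $\br=\by-\bG-\hat F\bs$. Then
\[
\max_k\norm{\br_k}=o(1),\qquad\max_{k,l}|\hat v_k\cdot\hat v_l-\hat\Sigma_{kl}|=o(1),\qquad\norm{\br^\circ}=o(1).
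\]
\end{prop}
\begin{proof}
Substitute $z=\hat\chi$ and $\lambda=J$ in the series $\sfp$ and $\sfq$. By Lemma~\ref{lem:gen} and \eqref{eq:volterra}, this defines operators on sequences with norm $O(1)$. Since $\hat F=\sR(\hat\chi)$, the operator $\sfp$ inverts $1-\hat\chi(J-\hat F)$, and $\sfq=(J-\hat F)\sfp$.

Put $\bu=Q\bs$. By definition, $\bG+\br=(J-\hat F)\bs$. Lemma~\ref{lem:three}(a) then gives $\bs=\bu+\hat\chi((J-\hat F)\bs-\br)+o(1)$. Solving for $\bs$, we obtain
\begin{equation}\label{eq:resolvent}
\bs=\sfp\,(\bu-\hat\chi\br)+o(1),\qquad\bG+\br=\sfq\,(\bu-\hat\chi\br)+o(1).
\end{equation}

\emph{First claim.} Apply $Q$ to the second identity. By \eqref{eq:fgam}, $Q\bG=o(1)$. By Lemma~\ref{lem:three}(c), $\norm{QJ^n\bu_l-\mu_n\bu_l}\le o(1)(2L)^n$. These errors are summable against the coefficients of $\sfq$, and $\int\sfq\,d\mu=0$, so $Q\sfq\bu=o(1)$. The second bound in \eqref{eq:volterra} gives $\norm{(\sfq\hat\chi\br)_k}\lesssim\delta\sum_{l<k}\norm{\br_l}$. Finally, $\br_k=\bd_k-(\hat F\bs)_k$ lies in $\cS$, so Lemma~\ref{lem:three}(b) yields
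\[
\norm{\br_k}\lesssim\norm{Q\br_k}\lesssim o(1)+\delta\sum_{l<k}\norm{\br_l}.
\]
Since $K\delta=T$, the discrete Gronwall inequality proves the first claim.

\emph{Second claim.} Now \eqref{eq:resolvent} reads $\bs=\sfp\bu+o(1)$ and $\bG=\sfq\bu+o(1)$. For a series $\pi(z,z')=\sum\pi_{pq}z^pz'^q$, write $\pi[Y]=\sum\pi_{pq}\hat\chi^pY(\hat\chi^\top)^q$. Then $(\pi\pi')[Y]=\pi[\pi'[Y]]$. Let $\Delta_{kl}=\ip{\bu_k,\bu_l}$. Expanding the inner products and using Lemma~\ref{lem:three}(c), we find, entrywise,
\[
\hat C=\Big(\int\sfp\sfp'\,d\mu\Big)[\Delta]+o(1),\qquad\big(\ip{\bG_k,\bG_l}\big)_{k,l}=\Big(\int\sfq\sfq'\,d\mu\Big)[\Delta]+o(1).
\]
The map $\varrho[\cdot]$ has norm $O(1)$ for the largest-entry norm. By Lemma~\ref{lem:gen}, the second matrix is therefore $\varrho[\hat C]+o(1)=\hat\Sigma+o(1)$. By (T2), $\ip{\bG_k,\bG_l}=\hat v_k\cdot\hat v_l+o(1)$.

\emph{Third claim.} This is not immediate, because $\br^\circ$ samples each $\br_k$ on a single block. Let $\iota=o(1)$ be a positive deterministic bound on $\max_k\norm{\br_k}$, with $\iota\le1$. Use the grouping of \eqref{eq:freeze} with $\ell=\lceil\iota/\delta\rceil$. Each pass has at most $2/(\ell\delta)$ groups, and the steps in a group update disjoint blocks. Hence
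\[
\norm{(\br_{k'})^\circ}^2\lesssim\iota^2/(\ell\delta)\le\iota .
\]
If $\ell=1$ we are done. Otherwise $\ell\delta\le2\iota$, and we bound the three terms of $\br_k-\br_{k'}$ separately.

The $\by$ term is $O(\sqrt{\ell\delta})$ by \eqref{eq:freeze}. By \eqref{eq:twosided}, $|\hat v_k-\hat v_{k'}|\lesssim\norm{\bs_k-\bs_{k'}}\lesssim\sqrt{\ell\delta}$, so \eqref{eq:G1} gives the same bound for the $\bG$ term. Rows $k$ and $k'$ of $\hat\chi$ differ only in the columns belonging to blocks updated in between. Their $\ell^1$ distance is thus $O(\ell\delta)$. The same holds for $\hat F=\hat\chi\sum_{p\ge0}\kappa_{p+2}\hat\chi^p$, so every entry of $(\hat F\bs)_k-(\hat F\bs)_{k'}$ is $O(\ell\delta)$. Altogether, $\norm{\br^\circ}\lesssim\sqrt\iota$.
\end{proof}

\subsection{Mapping to the Effective Process}
For $\omega\in\{\pm1\}^t$, set
\[
\bar a_j(\omega)=\sum_{l<k(t,j)}\hat F_{k(t,j),l}\;\omega_{n(l,j)},\qquad\bar\theta=(\hat v,\bar a).
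\]
We have $|\bar a_j|_\infty\lesssim1$, so $\bar\theta\in\Theta_M$ for small $\eps$. Let $\rho=o(1)$ be positive and deterministic with $\norm{\br^\circ}\le\rho^2$. We add to our event the conclusion of Proposition~\ref{prop:anti} for this $\rho$.
\begin{prop}\label{prop:close}
We have $\frac1N\#\{i:\bsig_i\ne\bsig_i(\bar\theta)\}=o(1)$ and $\norm{\by^\circ-\bh(\bar\theta)}=o(1)$.
\end{prop}
\begin{proof}
By the definition of $\br$,
\begin{equation}\label{eq:structured}
(\by^\circ)_i^t=\Gamma_i\cdot\hat v_{k(t,j(i))}+\bar a_{j(i)}(\bsig_i^{(t-1)})+(\br^\circ)_i^t .
\end{equation}
Discard the sites that appear in $D$, those counted in Proposition~\ref{prop:anti}, and those with $|(\br^\circ)_i^t|>\rho$ for some $t$. They form a fraction at most $\eps+\varpi(\rho)+\rho^2=o(1)$. At any other site, \eqref{eq:same} and induction on $t$ give $\bsig_i=\bsig_i(\bar\theta)$. The second claim follows from \eqref{eq:structured} because $\bar a$ is bounded.
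\end{proof}

\section{Convergence as $\delta\to0$}\label{sec:limit}
For an admissible pair, let $\Psi(C,\chi)$ be the pair of right-hand sides in \eqref{eq:dmft}. The \emph{defect} $\dfc(C,\chi)$ is the distance $d$ between $(C,\chi)$ and $\Psi(C,\chi)$.

\begin{prop}\label{prop:approx}
On the event of Section~\ref{sec:delta}, view $(\hat C,\hat\chi)$ as step kernels, and let $(\hat\Sigma_x,\hat a_x)$ be given by \eqref{eq:local}. For small $\eps$ we have $|\hat\chi|\le\lambda_0^{-1/2}$ and $\hat\Sigma_x\succeq\frac12\lambda_0I$. For $x\in[(j-1)\delta,j\delta)$,
\begin{equation}\label{eq:params}
\hat\Sigma_x=\hat S_j+o(1),\qquad\hat a_x=\bar a_j+O(\delta).
\end{equation}
Moreover, $\dfc(\hat C,\hat\chi)=o(1)+O(\delta)$.
\end{prop}
\begin{proof}
The time $t-1+x$ lies in cell $k(t,j)$, so the claims about $\hat\Sigma_x$ follow from Propositions~\ref{prop:nondeg} and~\ref{prop:memory}. For $\tau$ in cell $k$ we have $n(\tau,x)=n(k,j)$, unless step $k$ updates block $j$. The kernel $\hat F$ is bounded, so these exceptional cells change the drift by $O(\delta)$. This proves \eqref{eq:params}.

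By Lemma~\ref{lem:site}(c), we may evaluate $\cC$ and $\cA$ at $(\hat S_j,\bar a_j)$ in $\Psi$ at a cost $o(1)+O(\delta)$. Let $\tau,\tau'$ lie in cells $k,l$. Up to this cost, the first component of $\Psi$ is $\delta\sum_j\cC_{n(k,j),n(l,j)}(\hat S_j,\bar a_j)$. By (T3) and Proposition~\ref{prop:close}, this equals $\hat C_{kl}+o(1)$.

Up to the same cost, the $L^1$ error in row $\tau$ of the second component is
\[
\sum_s\delta\sum_j\big|\cA_{s,n(k,j)}(\hat S_j,\hat a_j)-\cA_{s,n(k,j)}(\hat S_j,\bar a_j)\big|.
\]
Fix $s$ and let $w_j=\pm\sum_r(\hat S_j^{-1})_{sr}\hat v_{k(r,j)}$. Then $|w_j|\le\lambda_0^{-1/2}$ and $g\cdot w_j=\pm(\hat S_j^{-1}G)_s$. For a suitable choice of signs, two applications of (T3) show that the sum over $j$ equals
\[
\frac1N\sum_i\Big(\bsig_i^{n(k,j(i))}(\hat\theta)-\bsig_i^{n(k,j(i))}(\bar\theta)\Big)\,\Gamma_i\cdot w_{j(i)}+o(1).
\]
By \eqref{eq:mismatch} and Proposition~\ref{prop:close}, the bracket vanishes at all but a fraction $o(1)$ of the sites. Cauchy--Schwarz and \eqref{eq:G1} finish the proof.
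\end{proof}

\begin{prop}\label{prop:stable}
Consider two admissible pairs with $|\chi|,|\chi'|\le b$ and $\Sigma_x,\Sigma'_x\succeq\lambda I$ for all $x$. Then
\[
d+\sup_x\big(|\Sigma_x-\Sigma'_x|+|a_x-a'_x|_\infty\big)\lesssim_{b,\lambda}\dfc(C,\chi)+\dfc(C',\chi').
\]
Moreover, the system \eqref{eq:kernels}--\eqref{eq:dmft} has exactly one admissible solution.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:volterra}, the leading $t\times t$ blocks of $\Sigma_x$ and $\Sigma'_x$ differ by $O_b(d_{t-1+x})$. So do the drifts on words of length at most $t$. By Lemma~\ref{lem:site}, the values of $\cC_{s,t}$ and $\cA_{s,t}$ at $x$, for $s\le t$, then differ by $O_{b,\lambda}(d_{t-1+x})$.

At times up to $\tau$, the map $\Psi$ involves only pairs $(t,x)$ with $t-1+x<\tau$, and both parts of $d_\tau$ integrate over $x$. Therefore the $d_\tau$-distance between the two images under $\Psi$ is $O_{b,\lambda}(\int_0^\tau d_u\,du)$. It follows that
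\[
d_\tau\le\dfc(C,\chi)+\dfc(C',\chi')+O_{b,\lambda}\Big(\int_0^\tau d_u\,du\Big).
\]
Gronwall's inequality proves the estimate. Two solutions thus have the same $(\Sigma_x,a_x)$, and they coincide by \eqref{eq:dmft}.

For existence, take $\eps=\delta=1/m$ and $D=\emptyset$. For each large $m$, choose $N$ and an outcome in the event of Section~\ref{sec:delta}. Proposition~\ref{prop:approx} gives admissible pairs with common constants $b,\lambda$ and with defects tending to zero. By the estimate just proved, they form a Cauchy sequence for $d$. Along a fast subsequence, $C$ converges uniformly and each row of $\chi$ converges in $L^1$ and almost everywhere. This gives a Borel limit with the same bounds.

The map $\Psi$ is continuous under these bounds, so the limit has defect zero. Replace $\chi$ by the second component of $\Psi(C,\chi)$. This changes each row only on a null set and does not affect $(\Sigma_x,a_x)$. The result solves \eqref{eq:dmft} everywhere.
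\end{proof}
Let $(\Sigma_x,a_x)$ now refer to this solution. Propositions~\ref{prop:approx} and~\ref{prop:stable} show that, on the event of Section~\ref{sec:delta}, for every $D$ with $|D|\le\eps N$,
\begin{equation}\label{eq:final}
(\hat S_j,\bar a_j)=(\Sigma_x,a_x)+o(1)+O(\delta)\qquad\text{for all $j$ and all }x\in[(j-1)\delta,j\delta).
\end{equation}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:rate}}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and uniqueness were proved in Proposition~\ref{prop:stable}. The $W_2$ topology is generated by the integrals of bounded Lipschitz functions and of $|h|^2$. It therefore suffices to fix one such function $\varphi(x,\sigma,h)$, scaled so that $|\varphi|\le1+|h|^2$, and to make $\int\varphi\,d(\hat\nu-\nu)$ small.

Let $\eps$ be small. Choose $\rho_0\le1$ with $\varpi(\rho_0)\le\eps/(3T)$. Since $\varpi$ does not depend on $\delta$, we can then choose $\delta\le\eps$ and $\eta\le\eps/3$ so small that, by \eqref{eq:freeze}, every $\eta$-trajectory satisfies
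\[
\norm{\bh-\by^\circ}\le\eta+O(\sqrt\delta)\le\rho_0\sqrt{\eps/3}.
\]
Work on the event of Section~\ref{sec:delta} with $\varphi_j=\varphi(j\delta,\cdot,\cdot)$, intersected with that of Proposition~\ref{prop:anti} for $\rho_0$. This event has overwhelming probability.

Let $(\bsig,\bh)$ be any $\eta$-trajectory. Let $D$ be the set of pairs $(t,i)$ at which $(\bsig,\by^\circ)$ violates \eqref{eq:rule}. By \eqref{eq:same}, each such pair is of one of three kinds:
\begin{itemize}
\item $(\bsig,\bh)$ violates \eqref{eq:rule} at $(t,i)$;
\item $|\bh_i^t-(\by^\circ)_i^t|>\rho_0$;
\item $(U_i^t,(\by^\circ)_i^t)\in\cZ_{\rho_0}$.
\end{itemize}
There are at most $\eps N/3$ pairs of each kind, so $|D|\le\eps N$. By induction on the steps, $\bsig$ is exactly the output of the $D$-dynamics. Hence the results of Sections~\ref{sec:delta} and~\ref{sec:limit} apply to it, and
\begin{align*}
\int\varphi\,d\hat\nu&=\frac1N\sum_i\varphi_{j(i)}\big(\bsig_i(\bar\theta),\bh_i(\bar\theta)\big)+o(1)\\
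&=\delta\sum_j\E_{\hat S_j,\bar a_j}\varphi_j(\sigma,h)+o(1)=\int\varphi\,d\nu+o(1).
\end{align*}
The first equality follows from Proposition~\ref{prop:close}, using $\norm{\by^\circ}\lesssim1$ when $\varphi=|h|^2$. The second is (T3) with $|\bar a_j|_\infty\lesssim1$. The third follows from \eqref{eq:final}, Lemma~\ref{lem:site}(c) and $\delta\le\eps$. The error does not depend on the trajectory, and it is as small as we wish for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $\delta$ and $j$, and take $D=\emptyset$, so that $\bh=\by^\circ$. We let $\eps\to0$ with $\delta$ fixed. For bounded Lipschitz $\varphi$, use Proposition~\ref{prop:close} and apply (T3) to a multiple of $\varphi$ on block $j$ and to zero on the other blocks. This gives
\begin{equation}\label{eq:block}
\frac1{\delta N}\sum_{i\in B(j)}\varphi(\bsig_i,\bh_i)-\E_{\hat S_j,\bar a_j}\varphi=O_\varphi(o(1)/\delta).
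\end{equation}

To allow polynomial growth, we bound the moments of $\bh$. By Lemma~\ref{lem:site}(c), every spin history has probability at least some constant $\pi>0$ under $\E_{\hat S_j,\bar a_j}$. By (T3) and Proposition~\ref{prop:close}, for small $\eps$ each history occurs at no fewer than $\pi\delta N/2$ sites of $B(j)$. On this block $\bd^\circ$ is a function of the history, and $\norm{\bd^\circ}\lesssim1$. All its entries there are thus $O(\delta^{-1/2})$, and \eqref{eq:split} gives $|\bh_i|\lesssim|\Gamma_i|+\delta^{-1/2}$ for $i\in B(j)$.

Hence, with probability tending to one, any given empirical moment of $\bh$ on $B(j)$ is bounded independently of $\eps$. The same is true of the moments under $\E_{\hat S_j,\bar a_j}$. Multiplying a pseudo-Lipschitz $\varphi$ by a Lipschitz cutoff, we conclude that the left side of \eqref{eq:block} is again arbitrarily small for small $\eps$, with probability tending to one. Finally, \eqref{eq:final} and Lemma~\ref{lem:site}(c) give
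\[
\Big|\E_{\hat S_j,\bar a_j}\varphi-\int\varphi\,d\nu_x\Big|\lesssim_\varphi\delta+o(1).
\]
Choosing $\eps$ small in terms of $\delta$ and $\varphi$ proves the theorem.
\end{proof}

\appendix
\section{Appendix}
\subsection{Uniform non-degeneracy of the covariances}
As in \cite[Proposition 5]{DGPZ25}, non-degeneracy of the noise and non-degeneracy of the spins are proved together. We run the induction over half-passes, which avoids a differential inequality. Only Proposition~\ref{prop:typical} and the consequences \eqref{eq:twosided}, \eqref{eq:exact}, \eqref{eq:mismatch} are used.

\begin{proof}[Proof of Proposition~\ref{prop:nondeg}]
Let $H_-=\{j\le m/2\}$ and $H_+=\{j>m/2\}$, so that $\delta|H_\pm|\ge1/3$. For $H=H_\pm$ and $0\le n\le T$, let $\mathsf N(H,n)$ be the statement that there is a constant $\lambda>0$ such that, for small $\eps$, we have $\hat S_j^{(n)}\succeq\lambda I$ for all $j\in H$. It is vacuous for $n=0$. We first show that $\mathsf N(H,n)$ implies, for a constant $\lambda'>0$ and small $\eps$,
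\begin{equation}\label{eq:spinsnd}
\frac1N\sum_{i:\,j(i)\in H}\Big(\sum_{t=0}^n\beta_t\bsig_i^t\Big)^2\ge\lambda'|\beta|^2\qquad\text{for all }\beta\in\R^{n+1}.
\end{equation}

Let $\E_j$ and $\Pr_j$ refer to the Effective Process with parameters $(\hat S_j,\hat a_j)$. Fix $1\le t\le n$, and let $\mathcal G$ be generated by $\sigma^0$ and $(G^s,U^s)_{s<t}$. Given $\mathcal G$, the variable $G^t$ is Gaussian with variance in $[\lambda,L^2/\alpha^2]$. Its conditional mean $\bar G$ satisfies $\E_j\bar G^2\le L^2/\alpha^2$. By (T3), \eqref{eq:mismatch} and $\norm{\bd^\circ}\lesssim1$,
\[
\delta\sum_j\Pr\nolimits_j\big[|\hat a_j(\sigma^{(t-1)})|>M_0\big]\lesssim M_0^{-2}+o(1).
\]
We can therefore fix a constant $M_0$ such that, for small $\eps$,
\[
\delta\sum_{j\in H}\Pr\nolimits_j\big[\,|\hat a_j(\sigma^{(t-1)})|\le M_0,\ |\bar G|\le M_0\big]\ge\tfrac14 .
\]
By (U1), the probability $\Pr[c_\omega(U,u+sZ)=1]$ lies in $(0,1)$ for all $u\in\R$ and $s>0$, and it is continuous in $(u,s)$. By compactness, on the event in the last display we have $\Var_j(\sigma^t\mid\mathcal G)\ge\pi$ for a constant $\pi>0$ depending on $\lambda$ and $M_0$. Hence $\delta\sum_{j\in H}\E_j\Var_j(\sigma^t\mid\mathcal G)\ge\pi/4$.

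Consider the Gram matrix $Y=(\delta\sum_{j\in H}\E_j[\sigma^s\sigma^t])_{0\le s,t\le n}$. In the corresponding inner product, $\sigma^0$ has squared norm at least $1/3$. Each later $\sigma^t$ has squared distance at least $\pi/4$ from the span of the earlier spins. Thus $\det Y\ge(\pi/4)^n/3$. All eigenvalues of $Y$ are at most $T+1$, so the smallest is bounded below. By (T3) and \eqref{eq:mismatch}, the matrix of the quadratic form in \eqref{eq:spinsnd} is $Y+o(1)$. This proves \eqref{eq:spinsnd}.

Now let $1\le n\le T$. By \eqref{eq:twosided},
\[
\beta^\top\hat S_j^{(n)}\beta\ge\frac{\alpha^2}{L_1^2}\Big\lVert\sum_{t=1}^n\beta_t\bs_{k(t,j)}\Big\rVert^2 .
\]
If $j\in H_-$ and $j(i)\in H_+$, then $(\bs_{k(t,j)})_i=\bsig_i^{t-1}$. So \eqref{eq:spinsnd} shows that $\mathsf N(H_+,n-1)$ implies $\mathsf N(H_-,n)$. If $j\in H_+$ and $j(i)\in H_-$, then $(\bs_{k(t,j)})_i=\bsig_i^t$. So $\mathsf N(H_-,n)$ implies $\mathsf N(H_+,n)$. Starting from $\mathsf N(H_+,0)$, these $2T$ implications yield $\mathsf N(H_\pm,T)$, with constants independent of $\delta$.
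\end{proof}

\end{document}
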